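# EIGENVALUE FLUCTUATIONS OF LARGE SAMPLE COVARIANCE MATRICES AFTER WHITENING OF LONG RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $N\times T$ data matrix $X=C_N^{1/2}ZR_T^{1/2}$, where $R_T$ is the unknown Toeplitz covariance of a stationary process, possibly with long memory. Let $\tilde S$ be the sample covariance matrix whitened by the unbiased Toeplitz estimator computed from the same data, and let $S^w$ be the one whitened by $R_T$ itself. Tian and Yao bounded the distance between these matrices, suitably normalized, by $N^{-1/2}\log^{3/2}T$, and conjectured that their spiked and border eigenvalues have the same fluctuations. We prove a stronger statement: for Gaussian or spherical rows and general $C_N$, every eigenvalue moves by at most $N^{-1}\log^KT$. We also obtain the Tracy–Widom law when $N$ is much smaller than $T$. For $N\asymp T$ the order $N^{-1}$ is optimal, because whitening shifts linear spectral statistics by a constant, which we compute. Finally, we extend the Tracy–Widom law to non-Gaussian noise, including long memory linear processes.

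## 1. Introduction

A standard way to decide whether a large array of sensors has received a signal is to compare the largest eigenvalue of the sample covariance matrix with a threshold. Choosing the threshold requires the distribution of this eigenvalue. For $T$ independent Gaussian observations of dimension $N\asymp T$, the theory is well developed. The eigenvalues at the border of the spectrum have Tracy–Widom fluctuations of order $N^{-2/3}$ [13, 14, 4], and those created by strong signals fluctuate at order $N^{-1/2}$ [2].

When the observations are correlated in time, a common model is
$$X=C_N^{1/2}ZR_T^{1/2},\tag{1}$$
where $Z$ is an $N\times T$ noise matrix, $C_N$ carries the signals, and $R_T$ is an unknown Toeplitz matrix. The classical theory applies to the *oracle* matrix
$$S^w=\frac1TXR_T^{-1}X^*=\frac1TC_N^{1/2}ZZ^*C_N^{1/2},$$
which cannot be computed. Let $\mathcal T$ be the map replacing each entry of a $T\times T$ matrix by the average of the diagonal on which it lies. Vinogradova, Couillet and Hachem [23] proposed to use
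$$\tilde S=\frac1TX\hat R_T^{-1}X^*,\qquad \hat R_T=\mathcal T\Big(\frac1NX^*X\Big),\tag{2}$$
and proved consistency under short range dependence. See [20] for recent robust variants. Tian and Yao [21] treated long range dependence (LRD). With $\xi_N=N^{-1}\operatorname{tr}C_N$, they showed that almost surely
$$\|R_T^{-1/2}\hat R_TR_T^{-1/2}-\xi_NI\|=O\big(N^{-1/2}\log^{3/2}T\big).\tag{3}$$

For $N\asymp T$, this identifies the limits of the eigenvalues of $\tilde S$. The error exceeds both fluctuation scales, however, so (3) cannot calibrate a test. On the basis of simulations, it is conjectured in [21, Section 3] that the spiked and border eigenvalues of $\tilde S$ fluctuate like those of $S^w$. To our knowledge no fluctuation result for $\tilde S$ has been proved, even when $R_T=I$.

The difficulty is that $\hat R_T$ has about $T$ parameters, all fitted on the matrix being whitened. The closest solved problem is that of sample correlation matrices [3, 19], where each vector is normalized separately and independence is preserved. The recent Tracy–Widom theorems for vectors with dependent coordinates [5, 17] also require independent vectors. Whitening by $\hat R_T$ couples all the rows and all the columns.

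**Main contributions.** First, we prove that every eigenvalue of $\tilde S$ is within $N^{-1}\log^KT$ of the corresponding eigenvalue of $\xi_N^{-1}S^w$. This settles the conjecture. No spiked structure or edge regularity is required of $C_N$. The spectral density may be any Muckenhoupt $A_2$ weight, and $N$ may be far smaller than $T$.

Second, we determine where the agreement with the oracle stops. Linear spectral statistics are shifted by an explicit constant which does not depend on the spectral density. Corrections due to an estimated normalization also arise for spectral coherence matrices [16].

Third, we remove spherical symmetry. If the rows of $Z$ are independent and their quadratic forms concentrate, the border eigenvalues move by at most $N^{-11/16+\varepsilon}$, which is below the Tracy–Widom scale.

All three proofs rest on a decomposition of diagonal averaging into rank one terms adapted to $R_T$ (Proposition 4.1), obtained from the weighted inequalities of Hunt, Muckenhoupt and Wheeden [11]. Together with the matrix concentration inequality of Huang and Tropp [10], it shows that, in the basis of sample eigenvectors, the whitening error obeys the same weighted bounds as a Wigner matrix with entries of size $(NT)^{-1/2}$. Measuring a perturbation against eigenvalue gaps is an idea from relative perturbation theory [12]. In the non-Gaussian case we control eigenvector overlaps through a product of two resolvents, as in [6], and use the local laws of [9, 18].

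**Notations.** Eigenvalues $\lambda_k(\cdot)$ are listed in decreasing order. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The Hilbert–Schmidt norm of a linear map between matrix spaces is $\|\cdot\|_{HS}$. Integrals over the circle are taken with respect to normalized Lebesgue measure. The letter $K$ denotes a constant and $L$ a quantity of the form $\log^KT$. Both may change from line to line.

**Organization.** Section 2 states the results, Section 3 applies them to signal detection, and Section 4 contains the proofs.

## 2. The model and main results

**The model and assumptions.** In (1), $C_N$ is deterministic and nonnegative definite, and $R_T=(r_{i-j})$ with $r_k=\int f(\theta)e^{-\mathrm ik\theta}d\theta$ for a fixed spectral density $f$. When $Z$ is real, we take $C_N$ real and $f$ even. We denote by $z_1,\dots,z_N$ the columns of $Z^*$, and put
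$$\hat\xi=N^{-1}\operatorname{tr}S^w,\qquad\tilde\xi=N^{-1}\operatorname{tr}\tilde S .$$
Fix a constant $K_0\ge1$.

**A1** The density $f$ is an $A_2$ weight: with the supremum taken over all arcs,
$$\sup_I\Big(\frac1{|I|}\int_If\Big)\Big(\frac1{|I|}\int_I\frac1f\Big)<\infty .$$

**A2** $N\le K_0T$, and $\log N/\log\log T\to\infty$ as $T\to\infty$.

**A3** The $z_n$ are i.i.d., real or complex. They are either standard Gaussian or uniform on the sphere of radius $\sqrt T$. In the second case $C_N$ is diagonal.

**A4** $\xi_N\ge1/K_0$, $\ \operatorname{tr}C_N^2\le K_0N$, and $\|C_N\|\le K_0\log T$.

**Remark 2.1.** The LRD densities of [21] satisfy A1 by Karamata's theorem. So does any density comparable to $\prod_j|e^{\mathrm i\theta}-e^{\mathrm i\theta_j}|^{-a_j}$, with finitely many distinct $\theta_j$ and $|a_j|<1$. This includes fractional Gaussian noise with any Hurst index, and seasonal long memory. The random textures of [21] can be absorbed in $C_N$ by conditioning.

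**Main results.**

**Theorem 2.1.** *Assume A1–A4. There is $K>0$ such that, for large $T$, with probability at least $1-e^{-\log^2T}$, the matrix $\hat R_T$ is positive definite and*
$$\max_{1\le k\le N}\big|\lambda_k(\tilde S)-\xi_N^{-1}\lambda_k(S^w)\big|\le\frac{\log^KT}{N}.\tag{4}$$
*If moreover $\|\xi_N^{-1}C_N-I\|\le K_0\sqrt{N/T}$, then with the same probability*
$$\max_{1\le k\le N}\big|\tilde\xi^{-1}\lambda_k(\tilde S)-\xi_N^{-1}\lambda_k(S^w)\big|\le\frac{\log^KT}{\sqrt{NT}}.\tag{5}$$

For Gaussian data, $\hat\xi$ has standard deviation of order $(NT)^{-1/2}$. Thus (5) says that, up to logarithms, estimating all the autocovariances disturbs an eigenvalue no more than estimating the noise level alone.

These small displacements have a visible cumulative effect.

**Theorem 2.2.** *Assume A1 and A3. Suppose that $N/T\to c\in(0,\infty)$, $\xi_N=1$, $\|C_N\|\le K_0$, and that the spectral distribution of $C_N$ converges to a law with second moment $\tau$. Let $\mu$ be the limiting spectral distribution of $S^w$. Then for every real polynomial $\varphi$,*
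$$\operatorname{tr}\varphi(\tilde S/\tilde\xi)-\operatorname{tr}\varphi(S^w/\hat\xi)\xrightarrow{\ \mathbb P\ }b(\varphi),$$
*where*
$$b(\varphi)=-2\int x(x-\tau-c)\varphi'(x)\,d\mu(x)+c\tau\iint xy\,\frac{\varphi'(x)-\varphi'(y)}{x-y}\,d\mu(x)\,d\mu(y).\tag{6}$$

**Remark 2.2.** For $C_N=I$, the first three moments of $\mu$ are $1$, $1+c$ and $1+3c+c^2$, so $b(x^2)=-2c$. The left side of (4) is then at least $1/(KN)$ with probability tending to one. Hence (4) is optimal up to the logarithmic factor.

For non-Gaussian noise we replace A3 by the following condition.

**A5** The $z_n\in\mathbb R^T$ are independent and centered, with covariance $I$. For all $q\ge1$ and $\varepsilon>0$, uniformly in $n$ and in the deterministic matrix $A$,
$$\|z_n^*Az_n-\operatorname{tr}A\|_q\le K_{q,\varepsilon}T^\varepsilon\|A\|_F .$$

**Remark 2.3.** Suppose that the rows of $ZR_T^{1/2}$ are independent copies of a linear process $\sum_j\psi_j\epsilon_{t-j}$ with spectral density $f$, where $\sum\psi_j^2<\infty$ and the innovations are i.i.d., standardized, and have all moments. Then $z_n=J\epsilon$ for an operator $J$ with $JJ^*=I$. Since $\|J^*AJ\|_F=\|A\|_F$, A5 follows from [1, Lemma B.26]. In particular, non-Gaussian FARIMA processes are covered.

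**Theorem 2.3.** *Assume A1, A5 and $N\asymp T$. Let $C_N=\operatorname{diag}(\alpha_1,\dots,\alpha_r,1,\dots,1)$, with $r\ge0$ fixed and $1\le\alpha_i\le K_0$. Let $x_N\ge(1+\sqrt{N/T})^2$ be a bounded deterministic sequence, and let $\varepsilon>0$. With probability tending to one, $\hat R_T$ is positive definite and, for all $k$,*
$$|\lambda_k(\tilde S)-\lambda_k(S^w)|\le N^{\varepsilon}\Big(N^{-11/16}+N^{-1/16}|\lambda_k(S^w)-x_N|\Big).\tag{7}$$

Since $11/16>2/3$, an eigenvalue of $S^w$ which fluctuates around $x_N$ on a scale $s_N\ge N^{-2/3}$ is moved by $o_{\mathbb P}(s_N)$.

## 3. Applications

Consider the signal-plus-noise model, in which $C_N-\sigma^2I$ is nonnegative definite with bounded rank and norm. The matrix $\tilde S$ is unchanged when $X$ is multiplied by a scalar, so we take $\sigma=1$. Then $\xi_N=1+O(1/N)$. Theorem 2.1 and the Borel–Cantelli lemma give the conjecture of [21].

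**Corollary 3.1.** *In this model, assume A1, A3 and $N/T\to c\in(0,\infty)$. Almost surely,*
$$\max_k|\lambda_k(\tilde S)-\lambda_k(S^w)|=O(N^{-1}\log^KN).$$
*Hence any fixed number of eigenvalues of $\tilde S$, centered and divided by scales not smaller than $N^{-2/3}$, have the same joint limit laws as the corresponding eigenvalues of $S^w$.*

For complex Gaussian data this transfers the whole phase transition of [2] to $\tilde S$: the Tracy–Widom law below the threshold, the critical laws at the threshold, and finite GUE fluctuations above it. It also transfers the Tracy–Widom law for the first eigenvalue following the supercritical spikes [4].

We next test $H_0:C_N=\sigma^2I$, with $\sigma$ and $f$ unknown. Put
$$\lambda_+=\big(1+\sqrt{N/T}\big)^2,\qquad s_{N,T}=T^{-1}\big(\sqrt N+\sqrt T\big)\big(N^{-1/2}+T^{-1/2}\big)^{1/3}.$$

**Corollary 3.2.** *Assume A1 and $H_0$.*

(i) *If $Z$ is Gaussian and A2 holds, then $(\tilde\xi^{-1}\lambda_1(\tilde S)-\lambda_+)/s_{N,T}$ converges to the Tracy–Widom law, of index 1 in the real case and 2 in the complex case.*

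(ii) *If A5 holds and $N\asymp T$, then $(\lambda_1(\tilde S)-\lambda_+)/s_{N,T}$ converges to the Tracy–Widom law of index 1.*

*Proof.* The limits for $\lambda_1(S^w)$ are given by [13, 14, 7] in case (i), and by [17, Theorem 2.3] in case (ii). As $s_{N,T}\asymp N^{-1/6}T^{-1/2}$, the errors in (5), and in (7) with $x_N=\lambda_+$, are $o_{\mathbb P}(s_{N,T})$. ∎

The usual Tracy–Widom thresholds therefore give the prescribed asymptotic false alarm rate. By (5), the statistic in (i) also differs from its oracle version by $o_{\mathbb P}(1)$ in the presence of signals of strength $O(\sqrt{N/T})$.

Tests which use the whole spectrum do need a correction. Take John's statistic $U(S)=N^{-1}\operatorname{tr}(NS/\operatorname{tr}S-I)^2$. For real Gaussian data under $H_0$, with $N/T\to c$, it is known that $TU(S^w)-N\Rightarrow\mathcal N(1,4)$ [15]. Theorem 2.2 gives
$$TU(\tilde S)-N\Rightarrow\mathcal N(-1,4).$$
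Whitening shifts this statistic by one standard deviation, for every spectral density satisfying A1.

**Conjectures and open questions.** Theorem 2.3 covers only diagonal spiked matrices $C_N$, and its exponent is probably not optimal. We expect (4) to hold under A5, with $N^\varepsilon$ in place of the logarithm, but we do not prove this.

## 4. Proof of main results

We write $R=R_T$, $C=C_N$ and $Y=C^{1/2}Z$. Define
$$\mathcal L(M)=R^{-1/2}\,\mathcal T(R^{1/2}MR^{1/2})\,R^{-1/2}.$$
This map preserves Hermitian matrices. It satisfies $\mathcal L(I)=I$ and $R^{-1/2}\hat R_TR^{-1/2}=\mathcal L(Y^*Y/N)$.

### 4.1. Proof of Theorem 2.1

#### 4.1.1. Preliminaries

The spectral density enters the proofs only through the next proposition, which is proved in Section 4.1.5.

**Proposition 4.1.** *Under A1 there are weights $\omega_j>0$ and vectors $a_j,b_j,g_j,h_j\in\mathbb C^T$ of norm at most one, indexed by a set of size at most $KT^4$, such that*
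$$\mathcal L(M)=\sum_j\omega_j\,(g_j^*Mh_j)\,a_jb_j^*,\tag{8}$$
$$\sum_j\omega_j\le KT,\qquad\sum_j\omega_ju_ju_j^*\le(K\log T)\,I\quad\text{for }u=a,b,g,h.\tag{9}$$
*Moreover, $\|\mathcal L-\mathcal T\|_{HS}^2=o(T)$.*

We use (9) through two forms of Bessel's inequality. If $\int uu^*d\omega\le\kappa I$, then for any matrix $M$ and any function $w$ with values in a Hilbert space,
$$\int\|u^*M\|^2d\omega\le\kappa\|M\|_F^2,\qquad\Big\|\int u\otimes w\,d\omega\Big\|^2\le\kappa\int\|w\|^2d\omega .\tag{10}$$
The first follows by taking a trace, and the second is its dual.

Let $\mathcal U$ be the set of all vectors in (8). For a vector or matrix $A$ with $T$ rows, put
$$[A]=\max_{u\in\mathcal U}\|u^*A\| .$$
The adjoint of $\mathcal L$ is $\mathcal L^*(M)=\sum_j\omega_j(a_j^*Mb_j)g_jh_j^*$. Cauchy–Schwarz and (10) give
$$\|\mathcal L(M)\|+\|\mathcal L^*(M)\|\le L\max_{u,u'\in\mathcal U}|u^*Mu'|,\qquad\|\mathcal L(M)\|_F\le L\|M\|_F.\tag{11}$$
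For Hermitian $W$, any matrix $H$ and any vectors $x,y$, they also give
$$|y^*\mathcal L(HW-WH)x|\le L\,[W]\,\|H\|_F\min\big\{[x]\,\|y\|,\ \|x\|\,[y]\big\}.\tag{12}$$
Indeed, $|g_j^*(HW-WH)h_j|\le[W](\|g_j^*H\|+\|Hh_j\|)$. Bound one of $|y^*a_j|$ and $|b_j^*x|$ by its maximum, and apply Cauchy–Schwarz to the remaining two factors.

For a random variable $\xi$ and a deterministic $s>0$, write $\xi\preceq s$ if for every $p$ there is $K$ such that $\|\xi\|_q\le s\log^KT$ for all $q\le\log^pT$ and large $T$, uniformly in the parameters. This relation is stable under sums, finite products, and maxima of $T^{O(1)}$ terms. It implies $|\xi|\le Ls$ outside an event of probability $e^{-\log^4T}$.

#### 4.1.2. The spectrum of the oracle matrix

By scaling we assume $\xi_N=1$. By invariance we may take $C=\operatorname{diag}(c_n)$ in the Gaussian case too. Spherical rows are normalized Gaussian rows, so standard Gaussian estimates [22, Chapters 4 and 6] give, outside an event of probability $O(e^{-\log^3T})$,
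$$\|T^{-1}ZZ^*-I\|\le K\sqrt{N/T},\qquad|\hat\xi-1|\le L/\sqrt{NT}.\tag{13}$$
In particular $\|S^w\|\le L$ and $\operatorname{tr}(S^w)^2\le KN$.

The next lemma adapts the resolvent bound on the density of states from [8].

**Lemma 4.2.** *Outside an event of probability $O(e^{-\log^3T})$, the following holds for all $x\in[T^{-1},T]$ and $\eta\in[T^{-2},1/4]$. The number $\mathcal N$ of eigenvalues of $S^w$ in $[x-\eta x,x+\eta x]$ satisfies*
$$\mathcal N\le L+K\eta\min\big\{T,\ (xT\operatorname{tr}C^{-1})^{1/2}\big\},$$
*where $\operatorname{tr}C^{-1}=\infty$ if $C$ is singular.*

*Proof.* By a union bound over a grid of polynomial size, it suffices to treat one pair $(x,\eta)$ with $\eta\le1/2$. Let $A=T^{-1}\sum_nc_nz_nz_n^*$, which has the same nonzero eigenvalues as $S^w$. Let $G$ be its resolvent at $\zeta=x+\mathrm i\eta x$, and $G^{(n)}$ the resolvent with the $n$th term removed. Put
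$$q=T^{-1}\operatorname{tr}G,\qquad q_n=T^{-1}z_n^*G^{(n)}z_n,\qquad\mathcal M=\eta xT\operatorname{Im}q .$$
Then $\mathcal N\le2\mathcal M$.

We have $|\operatorname{tr}G-\operatorname{tr}G^{(n)}|\le1/(\eta x)$, and hence $\|G^{(n)}\|_F^2\le(\mathcal M+1)/(\eta x)^2$. The Hanson–Wright inequality gives
$$\eta xT|q_n-q|\le L\sqrt{\mathcal M+1}\quad\text{for all }n,$$
outside an event of probability $O(Te^{-\log^4T})$. So either $\mathcal M\le L$, and we are done, or $|q_n-q|\le\frac12\operatorname{Im}q$ for all $n$.

In the second case use the identity
$$T+\zeta Tq=\operatorname{tr}AG=\sum_n\frac{c_nq_n}{1+c_nq_n}.$$
Each summand has modulus at most $|q_n|/\operatorname{Im}q_n\le3|q|/\operatorname{Im}q$. Therefore $xT\operatorname{Im}q\le T+3N$, which gives $\mathcal N\le K\eta T$.

Next, $\operatorname{Im}\operatorname{tr}AG\ge\mathcal N/(4\eta)$, while the imaginary part of the $n$th summand is at most $1/(c_n\operatorname{Im}q_n)\le2\eta xT/(c_n\mathcal M)$. Thus $\mathcal N^2\le16\eta^2xT\operatorname{tr}C^{-1}$. ∎

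#### 4.1.3. The whitening error in the sample eigenbasis

Put $W=Y^*Y/(N\hat\xi)$. By A3 we may write $W=V\Lambda V^*$, where $\Lambda=\operatorname{diag}(\ell_1\ge\dots\ge\ell_T)$, and $V=(v_1,\dots,v_T)$ is Haar distributed on $SO(T)$ or $SU(T)$, independently of the spectrum of $S^w$.

We condition on this spectrum and assume the bounds on it obtained in Section 4.1.2. Then
$$\operatorname{tr}\Lambda=T,\qquad\|\Lambda\|_F^2\le KT^2/N,\qquad\|\Lambda\|\le LT/N .$$
Let $\Gamma=\mathcal L(W)$ and $E=\Gamma-I$.

For deterministic unit vectors $u,u'$ and real diagonal $A$, the Hanson–Wright inequality on the sphere and polarization give
$$u^*VAV^*u'-T^{-1}(\operatorname{tr}A)\,u^*u'\preceq\|A\|_F/T.\tag{14}$$
Apply this to $\Lambda$, to $\Lambda^2$, and to the coordinate projections $e_ie_i^*$. With (11), we get
$$\|E\|\preceq N^{-1/2},\qquad[W]\preceq\sqrt{T/N},\qquad[v_i]\preceq T^{-1/2}.\tag{15}$$

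To have an inverse of $\Gamma$ which is defined everywhere, set
$$\Omega=N^{1/4}\max\{\|E\|,\,T^{-1/2}[W]\},\qquad\chi=\min\{1,(2-\Omega)_+\},$$
$$B=\chi\,\Gamma^{-1},\qquad F=V^*(B-I)V,$$
with $B=0$ when $\chi=0$. Then $\|B\|\le2$, and $B$ is a $T^K$-Lipschitz function of $W$.

Since $\Omega\preceq N^{-1/4}$, A2 and Markov's inequality give $\mathbb P(\Omega\ge1)\le e^{-\log^pT}$ for every $p$ and large $T$. A quantity bounded by $T^K\mathbb 1_{\Omega\ge1}$ is therefore $\preceq T^{-p}$ for every $p$. We call such quantities negligible. In particular,
$$\|F\|=\|B-I\|\preceq N^{-1/2},\qquad\|B-I+E\|\preceq N^{-1}.\tag{16}$$

On $\{\Omega<1\}$ the matrix $\hat R_T$ is positive definite. The nonzero eigenvalues of $S^w/\hat\xi$ and of $\tilde S$ are then $N/T$ times those of
$$\Lambda\qquad\text{and}\qquad\tilde\Lambda=\Lambda^{1/2}(I+F)\Lambda^{1/2},\tag{17}$$
respectively.

**Proposition 4.3.** *Uniformly over deterministic real diagonal matrices $D$,*
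$$\|D(F-\mathbb EF)D\|\preceq\frac{\|D\|\,\|D\|_F}{\sqrt{NT}}.\tag{18}$$
*Moreover $\mathbb EF=\operatorname{diag}(\phi_i)$, where*
$$|\phi_i-\phi_j|\le L|\ell_i-\ell_j|/T,\qquad|\phi_i|\le L/N.\tag{19}$$

*Proof.* For $H$ in the Lie algebra of the group, let $\partial_H$ denote differentiation along $t\mapsto e^{tH}V$. Both groups have Ricci curvature at least $(T-2)/4$. By [10, Theorem 1.1], a function $\Phi(V)$ with values in Hermitian matrices of size at most $T$ satisfies, for even $q\ge\log T$,
$$\big\|\,\|\Phi-\mathbb E\Phi\|\,\big\|_q\le K\sqrt{q/T}\ \Big\|\,\big\|\textstyle\sum_H(\partial_H\Phi)^2\big\|^{1/2}\Big\|_q .\tag{20}$$
The sum runs over an orthonormal basis of the Lie algebra. The inequality extends to Lipschitz functions by smoothing. For complex scalar functions it holds with $\sup_{\|H\|_F=1}|\partial_H\Phi|$ inside the $L^q$ norm on the right.

We have $\partial_HE=\mathcal L(HW-WH)$. Up to a negligible term,
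$$\partial_HB=-\Gamma^{-1}(\partial_HE)B=-B(\partial_HE)\Gamma^{-1},$$
where both expressions are read as zero if $\chi=0$.

*Step 1: delocalization of $Bv_i$.* Changing the signs of two columns of $V$ preserves both its law and $W$. Hence $\mathbb E\,u^*Bv_i=0$, and $\mathbb EF$ is diagonal.

On $\{\chi>0\}$ we have $\|\Gamma^{-1}\|\le2$ and $[W]\le2\sqrt TN^{-1/4}$. So (12) gives, for $u\in\mathcal U$ and $\|H\|_F=1$,
$$|\partial_H(u^*Bv_i)|\le2+L\sqrt TN^{-1/4}[Bv_i]+\text{negligible}.$$
Apply (20) and take the maximum over $\mathcal U$, which costs a constant factor since $q\ge\log T$. For $q\le\log^pT$ we obtain
$$\big\|[Bv_i]\big\|_q\le K\sqrt{q/T}+L\sqrt q\,N^{-1/4}\big\|[Bv_i]\big\|_q .$$
The last coefficient tends to zero by A2. Therefore
$$\max_i\,[Bv_i]\preceq T^{-1/2}.\tag{21}$$

*Step 2: concentration.* Up to a negligible term,
$$\partial_HF=V^*\big((B-I)H-H(B-I)-B(\partial_HE)\Gamma^{-1}\big)V .$$
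By (12), for all $i$, all vectors $y$ and all $H$,
$$|e_i^*(\partial_HF)y|\le\Theta\,\|y\|\,\|H\|_F,\qquad\Theta=2\|B-I\|+L[W]\max_i[Bv_i]+\text{negligible}.$$
By (15), (16) and (21), $\Theta\preceq N^{-1/2}$. Linearity in $H$ gives $\sum_H|e_i^*(\partial_HF)y|^2\le2\Theta^2\|y\|^2$. Hence, for every unit vector $y$,
$$y^*\sum_H(D\,\partial_HF\,D)^2y=\sum_iD_{ii}^2\sum_H|e_i^*(\partial_HF)Dy|^2\le2\Theta^2\|D\|_F^2\|D\|^2 .$$
Now (20) proves (18).

*Step 3: the mean.* Exchange columns $i$ and $j$ of $V$ and change the sign of one of them. This preserves Haar measure and replaces $W$ by
$$W'=W+(\ell_j-\ell_i)(v_iv_i^*-v_jv_j^*).$$
If $B'$ corresponds to $W'$, then $\phi_i-\phi_j=\mathbb E\,v_i^*(B-B')v_i$.

By (11) and (15), $\|\mathcal L(W-W')\|\preceq|\ell_i-\ell_j|/T$. The same bound holds for $\|B-B'\|$: use the resolvent identity when both cutoffs equal one, and the Lipschitz property otherwise. This proves the first part of (19), and shows that $|\phi_i-\phi_j|\le L/N$.

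Finally $\mathbb EE=0$, so (16) gives
$$\Big|T^{-1}\sum_i\phi_i\Big|\le\mathbb E\|B-I+E\|\le L/N .$$
The second part of (19) follows. ∎

#### 4.1.4. Comparison of the eigenvalues

If $\lambda_k(S^w)<1/T$, then $0\le\lambda_k(\tilde S)\le K/T$ by (16) and (17), which is sufficient. So fix $k$ with $\lambda_k(S^w)\ge1/T$. Suppose that, for $m=T$ or $m=\sqrt{NT}$,
$$\#\{i:|\ell_i-\ell_k|\le\eta\ell_k\}\le L+K\eta m\qquad(T^{-2}\le\eta\le1/4).\tag{22}$$
Let $\delta=L_1m/(NT)$, where $L_1$ is a power of $\log T$ to be chosen. Define
$$Q=\operatorname{diag}\big(\delta\ell_k+|\ell_i-\ell_k|\big),\qquad D=(\Lambda Q^{-1})^{1/2}.$$

Since $\delta\le1$, we have $\|D\|^2\le1/\delta$. At most $N$ of the $\ell_i$ are nonzero, so the indices with $|\ell_i-\ell_k|>\ell_k/4$ contribute at most $5N$ to $\|D\|_F^2$. Summing the others over dyadic shells with (22) gives $\|D\|_F^2\le L(\delta^{-1}+m)$. Therefore
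$$\frac{\|D\|^2\|D\|_F^2}{NT}\le\frac{L}{L_1},$$
where $L$ does not depend on $L_1$. Also, by (19),
$$\|D(\mathbb EF-\phi_kI)D\|\le L\|\Lambda\|/T\le L/N .$$
For $L_1$ large enough, (18) now gives $\|D(F-\phi_kI)D\|\le1/2$ outside an event of probability $e^{-\log^4T}$. This means that
$$(1+\phi_k)\Lambda-\tfrac12Q\ \le\ \tilde\Lambda\ \le\ (1+\phi_k)\Lambda+\tfrac12Q .$$
Both functions $\ell\mapsto(1+\phi_k)\ell\pm\frac12(\delta\ell_k+|\ell-\ell_k|)$ are increasing. By the min-max principle,
$$|\lambda_k(\tilde\Lambda)-(1+\phi_k)\ell_k|\le\tfrac12\delta\ell_k.\tag{23}$$
A union bound makes this simultaneous in $k$.

Lemma 4.2 always gives (22) with $m=T$, so that $\delta=L_1/N$. Then (4) follows from (23), (19), (17), (13) and $\|S^w\|\le L$.

It remains to prove (5). If $N\ge T/(4K_0^2)$, it follows from (4), which implies $\tilde\xi=1+O(L/N)$. Otherwise $C\ge I/2$ and $\|S^w-I\|\le K\sqrt{N/T}$. Lemma 4.2 then gives (22) with $m=\sqrt{NT}$, so that $\delta=L_1/\sqrt{NT}$.

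For $i,k\le N$ we now have $|\ell_i-\ell_k|\le K\sqrt{T/N}$, and hence $|\phi_i-\phi_k|\le L/\sqrt{NT}$. By (18) with $D=e_ie_i^*$, we also have $F_{ii}-\phi_i\preceq(NT)^{-1/2}$. Thus, with the required probability,
$$\tilde\xi=1+\frac1T\sum_{i\le N}\ell_iF_{ii}=1+\phi_k+O\big(L/\sqrt{NT}\big).$$
Dividing (23) by $\tilde\xi$ and using (13) proves (5). ∎

#### 4.1.5. Proof of Proposition 4.1

*Step 1: weighted inequalities.* For real $n\ge1$, let $p_n$ be the Poisson kernel of radius $1-1/n$, and write $w_n=p_n*w$. Recall that $p_n(\theta)\asymp n(1+n|\theta|)^{-2}$ for $|\theta|\le\pi$.

By [11], A1 implies that the Riesz projection $P_+$ is bounded on $L^2(w)$ for $w\in\{f,1/f\}$. Consequently partial Fourier sums are uniformly bounded on these spaces, and
$$1\le f_n\,(1/f)_n\le K.\tag{24}$$
Here the lower bound is Cauchy–Schwarz. For the upper bound, let $\mathfrak b$ be the Blaschke factor vanishing at $(1-1/n)e^{\mathrm i\theta}$. The rank one operator $P_+-\mathfrak bP_+\bar{\mathfrak b}$ has squared norm $f_n(\theta)(1/f)_n(\theta)$ on $L^2(f)$.

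Let $s_\theta=(e^{-\mathrm ij\theta})_{j=1}^T$ and $R(w)=\int w(\theta)s_\theta s_\theta^*d\theta$. Thus $R=R(f)$ and $I=R(1)$. We have
$$R^{-1}\le R(1/f)\le KR^{-1}.\tag{25}$$
For the first inequality, take $y=R^{-1}x$ in $|y^*x|^2\le(y^*Ry)(x^*R(1/f)x)$. For the second, note that if $x=Ry$, then $s_\theta^*x$ is a partial Fourier sum of $f(\theta)s_\theta^*y$, and use boundedness on $L^2(1/f)$.

For $0<\rho\le1$, put $n=\min\{T,(1-\rho)^{-1}\}$ and
$$J^+_\rho=\operatorname{diag}(\rho^{T-j}),\qquad J^-_\rho=\operatorname{diag}(\rho^{j-1}),\qquad x^\pm=n^{-1/2}J_\rho^\pm s_\theta .$$
Summing a geometric series gives
$$|s_\vartheta^*x^\pm|^2\le Kp_n(\theta-\vartheta).\tag{26}$$
We also have, for $w\in\{f,1/f\}$,
$$J_\rho^\pm R(w_n)J_\rho^\pm\le KR(w).\tag{27}$$

To prove (27), fix $y\in\mathbb C^T$ and suppose first that $\rho\le1-1/T$. Then $|s_\theta^*J_\rho^\pm y|=|p_n*P|(\theta)$, where $P(\theta)$ is $s_\theta^*y$ multiplied by a suitable power of $e^{\mathrm i\theta}$. By Cauchy–Schwarz and (24),
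$$w_n\,|p_n*P|^2\le K\,p_n*(w|P|^2),$$
and integration gives (27). If $\rho>1-1/T$, then $J^\pm_\rho$ is the product of $J^\pm_{1-1/T}$ and a diagonal matrix with monotone entries in $[1,e]$. By summation by parts, this second factor is a bounded Fourier multiplier on $L^2(w)$. So (27) holds in this case too.

Now define
$$a^\pm=f_n(\theta)^{1/2}R^{-1/2}x^\pm,\qquad g^\pm=f_n(\theta)^{-1/2}R^{1/2}x^\pm .$$
Each $u\in\{x^\pm,a^\pm,g^\pm\}$ satisfies
$$\|u\|\le K,\qquad n\int uu^*d\theta\le KI.\tag{28}$$
The norm bounds follow from (24)–(26). The integral bound is clear for $x^\pm$, and for $a^\pm$ it is (27) with $w=f$. For $g^\pm$, use $1/f_n\le(1/f)_n$, then (27) with $w=1/f$, and then (25).

*Step 2: the decomposition.* The $(i,j)$ entry of
$$\Sigma(M)=\int(s_\theta^*Ms_\theta)\,s_\theta s_\theta^*\,d\theta$$
is the sum of the diagonal of $M$ of index $k=i-j$. To obtain $\mathcal T(M)$ we must multiply it by
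$$\frac1{T-|k|}=\frac1{T-k}+\frac1{T+k}-\frac1{T+|k|}.$$
Replacing $\Sigma(M)$ by $J_\rho^\pm\Sigma(J_\rho^\pm MJ_\rho^\mp)J_\rho^\mp$ multiplies this entry by $\rho^{2(T\mp k-1)}$. Integration against $2\rho\,d\rho$ produces the first two fractions.

For the third, choose an even compactly supported function $\psi$, of class $C^2$ on $[0,\infty)$, equal to $1/(1+|x|)$ on $[-1,1]$. Let $\nu(\theta)=T^{-1}\sum_k\psi(k/T)e^{\mathrm ik\theta}$. Two summations by parts give $|\nu|\le Kp_T/T$.

Write $a_\theta,g_\theta$ for the vectors of Step 1 at $\rho=1$, and put $t=f_T(\vartheta)/f_T(\theta)$. We obtain
$$\begin{aligned}\mathcal L(M)={}&\sum_\pm\int_0^1\!\!\int\big((g^{\pm})^*Mg^\mp\big)\,a^\pm(a^{\mp})^*\;2\rho n^2\,d\theta\,d\rho\\&-T^2\iint(g_\vartheta^*Mg_\vartheta)\,a_\theta a_\theta^*\;\nu(\theta-\vartheta)\,t\;d\theta\,d\vartheta.\end{aligned}\tag{29}$$

The first line satisfies the integral version of (9), by (28) and the bounds $\int_0^1n\,d\rho\le K\log T$ and $\int_0^1n^2d\rho\le2T$. For the second line, (24) and $p_T*p_T\le Kp_T$ show that both marginals of $T^2|\nu|\,t\,d\theta\,d\vartheta$ have density at most $KT$. Thus (28) applies again.

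Absorb signs in the vectors and constants in the measure. By Carathéodory's theorem, the measure can be replaced by one with at most $KT^4$ atoms, without changing its mass, the map (29), or the four integrals $\int uu^*$. This proves (8) and (9).

*Step 3: comparison with $\mathcal T$.* The map $\mathcal T$ is given by (29) with $t=1$ and with $a^\pm,g^\pm$ replaced by $x^\pm$. For $s>0$ we have $(s^{\pm1/2}-1)^2\le s+s^{-1}-2$. Apply this to the matrix $R/f_n(\theta)$, and use (25) and (26). Both $\|a^\pm-x^\pm\|^2$ and $\|g^\pm-x^\pm\|^2$ are then at most
$$K\int\Big(\frac{f(\vartheta)}{f_n(\theta)}+\frac{f_n(\theta)}{f(\vartheta)}-2\Big)p_n(\theta-\vartheta)\,d\vartheta=K\big(f_n(\theta)(1/f)_n(\theta)-1\big).$$
Let $\epsilon_n$ be the integral of the right side over $\theta$. Poisson integrals converge almost everywhere, so (24) and bounded convergence give $\epsilon_n\to0$.

Regard each integrand of (29) as a tensor product of four vectors, and replace these vectors one at a time. By (10) and (28), the first line changes in Hilbert–Schmidt norm by at most
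$$K\int_0^1n^{3/2}\epsilon_n^{1/2}d\rho=o(\sqrt T).$$

In the second line, first replace $t$ by $1$, and then replace the vectors. Apply (10) with $u$ the tensor product of a factor depending on $\theta$ and a factor depending on $\vartheta$. Since $\int\nu^2\le K/T$, the squared norm of the change is at most
$$KT^2\iint\nu(\theta-\vartheta)^2(t-1)^2\,d\theta\,d\vartheta+KT\epsilon_T .$$
The form of $p_T$ gives $t\le K(1+T|\theta-\vartheta|)^2$, so $|\nu|\,t\le K$. As $(t-1)^2=t(t+t^{-1}-2)$, the first term is at most
$$KT\iint p_T(\theta-\vartheta)(t+t^{-1}-2)\,d\theta\,d\vartheta=2KT\int\Big(\frac{p_T*f_T}{f_T}-1\Big)d\theta .$$
This is $o(T)$, again by bounded convergence. ∎

### 4.2. Proof of Theorem 2.2

We keep the conditioning and notation of Section 4.1.3. Now $N\asymp T$ and $\|W\|\le K$. We may assume $\varphi(0)=0$. Let $x_i=N\ell_i/T$, so that $\sum_ix_i=N$. The nonzero $x_i$ are the nonzero eigenvalues of $S^w/\hat\xi$. Recall that $\int x^2d\mu=\tau+c$. Put
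$$\hat E=V^*EV,\qquad\kappa(x,y)=xy\,\frac{\varphi'(x)-\varphi'(y)}{x-y},$$
$$d_i=x_i\Big(\varphi'(x_i)-\frac1N\sum_lx_l\varphi'(x_l)\Big),\qquad D=\operatorname{diag}(d_i).$$
Note that $\operatorname{tr}D=0$.

*Step 1: expansion.* Proposition 4.3 gives $F_{ii}\preceq1/N$. Hence $\tilde\xi-1=N^{-1}\sum_ix_iF_{ii}=O(L/N)$ with probability tending to one. With the same probability, in operator norm,
$$F'\coloneqq\tilde\xi^{-1}(I+F)-I=F-(\tilde\xi-1)I+O(LN^{-3/2}),$$
$$F=-\hat E+\hat E^2+O(LN^{-3/2}).$$
By (17) and Taylor's formula, the difference of traces in the theorem is
$$\sum_ix_i\varphi'(x_i)F'_{ii}+\frac12\sum_{i,j}\kappa(x_i,x_j)|F'_{ij}|^2+O(T\|F'\|^3).$$
Since $\|\hat E\|_F\preceq1$, this equals $-\Phi_1+\Phi_2+o_{\mathbb P}(1)$, where
$$\Phi_1=\operatorname{tr}(VDV^*E),\qquad\Phi_2=\sum_{i,j}\Big(d_i+\tfrac12\kappa(x_i,x_j)\Big)|\hat E_{ij}|^2 .$$

*Step 2: concentration.* Let $\|H\|_F=1$. By (11), $\|\partial_H\hat E\|_F\le2\|E\|+L$, so the gradient of $\Phi_2$ is $\preceq1$. Also,
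$$|\partial_H\Phi_1|\le K\|E\|_F+K\|\mathcal L^*(VDV^*)\|_F\preceq1,$$
by (11), (14) and $\operatorname{tr}D=0$. Hence (20) gives $\Phi_i-\mathbb E\Phi_i\preceq T^{-1/2}$ for $i=1,2$.

*Step 3: two expectations.* Let $\mathcal H$ be the space of real symmetric or of Hermitian matrices, according to the case. Conjugation by the group acts absolutely irreducibly on the traceless elements of $\mathcal H$. For traceless $A,A'\in\mathcal H$ and a linear map $\mathcal K$ on $\mathcal H$, Schur orthogonality therefore gives
$$\mathbb E\big\langle VAV^*,\mathcal K(VA'V^*)\big\rangle=\langle A,A'\rangle\,\frac{\operatorname{Tr}\mathcal K-T^{-1}\langle I,\mathcal K(I)\rangle}{\dim\mathcal H-1}.$$

On $\mathcal H$, the map $\mathcal T$ is an orthogonal projection, of rank $T$ in the real case and $2T-1$ in the complex case. Since $\mathcal L$ is similar to $\mathcal T$, the fraction equals $(2+o(1))/T$ for $\mathcal K=\mathcal L$. By the last assertion of Proposition 4.1, the same holds for $\mathcal K=\mathcal L^*\mathcal L$. Consequently,
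$$\mathbb E\Phi_1=\frac{2+o(1)}{N}\sum_id_ix_i\longrightarrow2\int x(x-\tau-c)\varphi'(x)\,d\mu(x),\tag{30}$$
$$\mathbb E\|\hat E\|_F^2=\frac{2+o(1)}T\|\Lambda-I\|_F^2\longrightarrow\frac{2\tau}c.\tag{31}$$

*Step 4: the entries of $\hat E$.* Let $i\ne j$. After permuting columns of $V$, we see that $|\hat E_{ij}|$ has the law of $|v_1^*\mathcal L(V\Lambda'V^*-I)v_2|$, where the diagonal matrix $\Lambda'$ differs from $\Lambda$ in at most four entries. The quantity inside the modulus differs from $\hat E_{12}$ by a bounded linear combination of at most four terms $v_1^*\mathcal L(v_lv_l^*)v_2$.

Each such term has mean zero by sign symmetry. Its gradient is $\preceq1/T$, by (11), (15), and (12) applied with $v_lv_l^*$ in place of $W$. So it is $\preceq T^{-3/2}$ by (20). The norms $\|\hat E_{ij}\|_2$, $i\neq j$, therefore agree up to $O(LT^{-3/2})$.

On the diagonal, $\hat E_{ii}\preceq1/N$, by (16) and $F_{ii}\preceq1/N$. Hence (31) gives $T^2\,\mathbb E|\hat E_{ij}|^2\to2\tau/c$, uniformly over $i\ne j$. Using $\sum_id_i=0$, we conclude that
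$$\mathbb E\Phi_2=\frac{\tau}{cT^2}\sum_{i,j}\kappa(x_i,x_j)+o(1)\longrightarrow c\tau\iint\kappa\,d\mu\,d\mu .$$
Together with (30), this proves (6). ∎

### 4.3. Proof of Theorem 2.3

In this section $W=Y^*Y/N$, $\Gamma=\mathcal L(W)$ and $E=\Gamma-I$. When $\Gamma>0$, the nonzero eigenvalues of $S^w$ and $\tilde S$ are $N/T$ times those of $W$ and $\Gamma^{-1/2}W\Gamma^{-1/2}$. Put
$$e_+=\big(1+\sqrt{T/N}\big)^2,\qquad x=Tx_N/N\ge e_+,\qquad\eta_0=N^{-5/8}.$$
We write $\xi\prec s$ if $\|\xi\|_q\le K_{q,\varepsilon}N^\varepsilon s$ for all fixed $q$ and $\varepsilon>0$. An event is *overwhelming* if its complement has probability $O(N^{-p})$ for every $p$. Note that A5 implies $\|Az_n\|\prec\|A\|_F$.

Decompose
$$E=E_0+\sum_{n>r}E_n,\qquad E_n=\frac1N\mathcal L(z_nz_n^*-I)\quad(n>r),$$
where $E_0=N^{-1}\sum_{i\le r}\mathcal L(\alpha_iz_iz_i^*-I)$. By (11), A5 and the Marcinkiewicz–Zygmund inequality,
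$$\|E_0\|+\|E_n\|\prec N^{-1},\qquad\|E\|\prec N^{-1/2}.\tag{32}$$

#### 4.3.1. Bounds for one resolvent

Let $W_0$ be obtained from $W$ by deleting the first $r$ rows of $Y$ and at most two other rows. Let $m$ be the Stieltjes transform of the Marchenko–Pastur law of ratio $T/N$. We use two known results, both valid under A5.

The first is the anisotropic local law [18, Theorem 2.4]. Uniformly over deterministic unit vectors $u,u'$, and over $\zeta$ with $e_+\le\operatorname{Re}\zeta\le K$ and $\eta=\operatorname{Im}\zeta\in[\eta_0,1]$,
$$u^*(W_0-\zeta)^{-1}u'-m(\zeta)u^*u'\prec\sqrt{\frac{\operatorname{Im}m(\zeta)}{N\eta}}+\frac1{N\eta}.\tag{33}$$
The second is edge rigidity [9]: for every $\varepsilon>0$, the event $\|W_0\|\le e_++N^{-2/3+\varepsilon}$ is overwhelming.

Deleting a bounded number of rows changes the aspect ratio and the normalization by $O(1/N)$, which is absorbed in these errors. The explicit formula for $m$ gives $|m|\le K$ and $|1+(T/N)m|\ge1/K$ on this domain, and $\operatorname{Im}m(e_++\mathrm i\eta)\asymp\sqrt\eta$.

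**Lemma 4.4.** *Let $\eta\in[\eta_0,1]$. Let $G$ be the resolvent of $W$ at $x+\mathrm i\eta$, with at most two rows of index greater than $r$ deleted. Uniformly over deterministic unit vectors $u$,*
$$\|Gu\|=\|u^*G\|\prec\eta^{-1/4},\qquad\operatorname{tr}|G|\prec N,$$
*and the event $|1+N^{-1}\operatorname{tr}G|\ge1/K$ is overwhelming.*

*Proof.* Write $G^{-1}=G_0^{-1}+UU^*$, where $G_0$ is the corresponding resolvent of $W_0$ and $U=N^{-1/2}(\sqrt{\alpha_i}z_i)_{i\le r}$. The last assertion follows from (33) and $|\operatorname{tr}G-\operatorname{tr}G_0|\le r/\eta$.

Let $\eta'=\min\{1,\eta+x-e_+\}$. By rigidity, $|\lambda-x-\mathrm i\eta|\asymp|\lambda-e_+-\mathrm i\eta'|$ for all eigenvalues $\lambda$ of $W_0$, on an overwhelming event. At $\zeta=e_++\mathrm i\eta'$, the error in (33) is at most $KN^{-1/32}\sqrt{\eta'}$. The matrix $U$ is independent of $W_0$ and has bounded rank. Hence, on an overwhelming event,
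$$\|G_0v\|^2\asymp\frac{\operatorname{Im}v^*(W_0-e_+-\mathrm i\eta')^{-1}v}{\eta'}\asymp\eta'^{-1/2}\|v\|^2$$
for all $v$ in the span of $u$ and the columns of $U$. By A5, we may also assume $\|Ub\|\asymp\|b\|$ for all $b\in\mathbb C^r$.

For a unit vector $a\in\mathbb C^r$, put $b=(I+U^*G_0U)^{-1}a$. Then $GUa=G_0Ub$, and
$$\eta\|G_0Ub\|^2=\operatorname{Im}b^*a\le\|b\|\le K\eta'^{1/4}\|G_0Ub\| .$$
Thus $\|GU\|\le K\eta'^{1/4}/\eta$. By independence, $\|U^*G_0u\|\prec N^{-1/2}\eta'^{-1/4}$. The identity $G=G_0-GUU^*G_0$ now gives
$$\|Gu\|\prec\eta'^{-1/4}+N^{-1/2}\eta^{-1}\le2\eta^{-1/4}.$$
The exceptional events do not affect the moments, because $\|G\|\le1/\eta$. Normality of $G$ gives $\|u^*G\|=\|Gu\|$.

Finally,
$$\frac1{|\lambda-x-\mathrm i\eta|}\le K+K\sum_s\frac{s}{|\lambda-x-\mathrm is|^2},$$
where $s$ runs over the dyadic multiples of $\eta$ in $[\eta,1]$. Summing over eigenvalues and using $\|G(x+\mathrm is)\|_F^2\prec Ns^{-1/2}$ gives $\operatorname{tr}|G|\prec N$. ∎

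#### 4.3.2. A bound for two resolvents

**Proposition 4.5.** *Let $G_i=(W-x-\mathrm i\eta_i)^{-1}$ with $\eta_i\in[\eta_0,1]$, $i=1,2$. Put $\sigma_i=\eta_i^{-1/4}$ and $\sigma=\max(\sigma_1,\sigma_2)$. For every $\varepsilon>0$,*
$$\mathbb E\|G_1EG_2\|\le K_\varepsilon N^\varepsilon\Big(\sigma\sigma_1\sigma_2+\frac{(\sigma_1\sigma_2)^5}N\Big).$$

*Proof.* Note that $\sigma^3\le N^{1/2}$. The contribution of $E_0$ is $\prec(\sigma_1\sigma_2)^4/N$ by (32). It remains to bound $\sum_{n>r}\Phi_n$, where $\Phi_n=G_1E_nG_2$. All row indices below are greater than $r$.

Let a prime denote deletion of one row $z$ from the resolvents. Put
$$y=N^{-1/2}z,\qquad w_i=G_i'y,\qquad\beta_i=(1+y^\top G_i'y)^{-1},\qquad\bar\beta_i=(1+N^{-1}\operatorname{tr}G_i')^{-1}.$$
Both $\beta_i$ and $\bar\beta_i$ are deterministically $O(1/\eta_i)$. By Lemma 4.4 and A5,
$$\|w_i\|\prec\sigma_i,\qquad|\beta_i|+|\bar\beta_i|\prec1,\qquad\beta_i-\bar\beta_i\prec\sigma N^{-1/2}.\tag{34}$$
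Since $G_i=G_i'-\beta_iw_iw_i^\top$, the matrices $\Phi=G_1E_nG_2$ and $\Phi'=G_1'E_nG_2'$ satisfy
$$\Phi=\Phi'-\beta_1w_1y^\top\Phi'-\beta_2\Phi'yw_2^\top+\beta_1\beta_2(y^\top\Phi'y)\,w_1w_2^\top.\tag{35}$$

*Step 1: size of one term.* Take $z=z_n$ and condition on the other rows. Let $A$ be a matrix which does not depend on $z_n$. By (8)–(10), the map $M\mapsto G_1'\mathcal L(M)A$ has squared Hilbert–Schmidt norm at most
$$L\sum_j\omega_j\|G_1'a_j\|^2\|b_j^*A\|^2\le L[G_1']^2\|A\|_F^2 .$$
Each entry of $G_1'E_nA$ is a centered quadratic form in $z_n$. So A5 and Minkowski's inequality give, conditionally,
$$\|G_1'E_nA\|_F\prec N^{-1}[G_1']\,\|A\|_F.\tag{36}$$

Taking $A=G_2'$ and using Lemma 4.4 gives $\|\Phi'\|_F\prec\sigma_1\sigma_2N^{-1/2}$. The same bound holds for $\operatorname{tr}\Phi'$. Indeed, this trace is the centered quadratic form with matrix
$$N^{-1}\sum_j\omega_j(b_j^*G_2'G_1'a_j)\,h_jg_j^*,$$
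whose Frobenius norm is at most $LN^{-1/2}[G_1'][G_2']$.

Next, expand $G_2'y$ in the eigenvectors $v$ of $G_2'$. These do not depend on $z_n$, so $v^\top y\prec N^{-1/2}$, and (36) applies with $A=v$. The triangle inequality gives the conditional bound $\|\Phi'y\|\prec N^{-3/2}[G_1']\operatorname{tr}|G_2'|$. By Lemma 4.4, the symmetric argument, and (32),
$$\|\Phi'y\|\prec\frac{\sigma_1}{\sqrt N},\qquad\|y^\top\Phi'\|\prec\frac{\sigma_2}{\sqrt N},\qquad y^\top\Phi'y=w_1^\top E_nw_2\prec\frac{\sigma_1\sigma_2}N.\tag{37}$$
The last three terms of (35) have rank one. Hence
$$\|\Phi_n\|_F+|\operatorname{tr}\Phi_n|\prec\sigma_1\sigma_2N^{-1/2}.\tag{38}$$
The same proof applies to $\Phi_n^{(k)}$, defined by deleting a row $k\neq n$ from both resolvents in $\Phi_n$.

*Step 2: fluctuation of the sum.* Apply (35) with $z=z_k$, $k\ne n$. Now $\Phi'=\Phi_n^{(k)}$ is independent of $y$. By A5 and (38),
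$$\|\Phi'y\|+\|y^\top\Phi'\|\prec\sigma_1\sigma_2N^{-1},\qquad y^\top\Phi'y\prec\sigma_1\sigma_2N^{-3/2}.$$
Therefore $\|\Phi_n-\Phi_n^{(k)}\|_F\prec\sigma\sigma_1\sigma_2/N$.

Let $\mathbb E_n$ denote integration over $z_n$, and let $\Pi_n=1-\mathbb E_n$. The $\Pi_n$ are commuting orthogonal projections in $L^2$, and $\Pi_k\Phi_n^{(k)}=0$. Thus
$$\begin{aligned}\mathbb E\Big\|\sum_n\Pi_n\Phi_n\Big\|_F^2&=\sum_{n,k}\mathbb E\langle\Pi_k\Pi_n\Phi_n,\Pi_n\Pi_k\Phi_k\rangle\\&\le\sum_n\mathbb E\|\Phi_n\|_F^2+\sum_{n\ne k}\mathbb E\|\Phi_n-\Phi_n^{(k)}\|_F^2\ \prec\ (\sigma\sigma_1\sigma_2)^2.\end{aligned}\tag{39}$$

*Step 3: the conditional mean.* Return to (35) with $z=z_n$. We have $\mathbb E_n\Phi'=0$. By (34) and (37), replacing $\beta_i$ by $\bar\beta_i$ in the two middle terms produces an error $\prec\sigma\sigma_1\sigma_2/N$.

Let $t_j=g_j^*(zz^\top-I)h_j$, and define the deterministic matrices
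$$\Xi_j=\mathbb E[t_jzz^\top]=\mathbb E[t_j(zz^\top-I)].$$
Testing against matrices of unit Frobenius norm and using A5 shows that $\|\Xi_j\|_F\prec1$. Lemma 4.4, applied to the rows of $\Xi_j$, then gives $\|\Xi_jG_2'\|_F\prec\sigma_2$. By (8),
$$\mathbb E_n[\Phi'yw_2^\top]=N^{-2}\,G_1'\sum_j\omega_ja_j\,\big(b_j^*G_2'\,\Xi_jG_2'\big).$$
The row vectors in parentheses have norm $\prec\sigma_2^2$. By (9), (10) and $\|G_1'\|\le\sigma_1^4$, the norm of this matrix is
$$\prec N^{-3/2}\sigma_1^4\sigma_2^2\le\sigma\sigma_1\sigma_2/N .$$
The term $\mathbb E_n[w_1y^\top\Phi']$ is treated symmetrically.

For the last term of (35), put $\gamma=\beta_1\beta_2\,y^\top\Phi'y\prec\sigma_1\sigma_2/N$. Cauchy–Schwarz and the fourth moments of linear forms in $z$ give
$$\|\mathbb E_n[\gamma zz^\top]\|\le K_\varepsilon N^\varepsilon(\mathbb E_n|\gamma|^2)^{1/2}.$$
Hence $\mathbb E_n[\gamma w_1w_2^\top]=N^{-1}G_1'\,\mathbb E_n[\gamma zz^\top]\,G_2'$ has operator norm $\prec(\sigma_1\sigma_2)^5/N^2$.

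Altogether,
$$\|\mathbb E_n\Phi_n\|\prec\frac{\sigma\sigma_1\sigma_2}N+\frac{(\sigma_1\sigma_2)^5}{N^2}.$$
Summing over $n$ and combining with (39) proves the proposition. ∎

#### 4.3.3. End of the proof

Let $Q=((W-x)^2+\eta_0^2)^{1/2}$. For dyadic multiples $\eta$ of $\eta_0$ in $[\eta_0,N^{-1/4}]$, let $P_\eta$ be the spectral projection of $Q$ on $[\eta,2\eta)$. Let $P_\infty$ be the projection on the rest of the spectrum.

With the notation of Proposition 4.5,
$$\|Q^{-1/2}P_{\eta_1}EP_{\eta_2}Q^{-1/2}\|\le K\sqrt{\eta_1\eta_2}\,\|G_1EG_2\| .$$
The expectation of the right side is at most
$$K_\varepsilon N^\varepsilon\Big(\max(\eta_1,\eta_2)^{1/4}+N^{-1}\eta_0^{-3/2}\Big)\le2K_\varepsilon N^{-1/16+\varepsilon}.$$
A block involving $P_\infty$ has norm at most $\|E\|(\eta_0N^{-1/4})^{-1/2}\prec N^{-1/16}$, by (32).

There are $O(\log^2N)$ blocks. So for any small fixed $\varepsilon>0$, Markov's inequality shows that, with probability tending to one,
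$$-\delta Q\le E\le\delta Q,\qquad\delta=N^{-1/16+\varepsilon/2}.\tag{40}$$
We may also assume $\|E\|\le1/2$ and $\|W\|\le K$. In particular $\hat R_T$ is positive definite.

Let $t=\lambda_k(\Gamma^{-1/2}W\Gamma^{-1/2})$, so that $0\le t\le K$. By Sylvester's law of inertia, $\lambda_k(W-t\Gamma)=0$. By (40),
$$W-tI-t\delta Q\ \le\ W-t\Gamma\ \le\ W-tI+t\delta Q .$$
The functions $\lambda\mapsto\lambda-t\pm t\delta|\lambda-x-\mathrm i\eta_0|$ are increasing, because $t\delta<1$. The min-max principle gives, for every $k$,
$$|t-\lambda_k(W)|\le K\delta\big(\eta_0+|\lambda_k(W)-x|\big).$$
Since $\delta\eta_0=N^{-11/16+\varepsilon/2}$, multiplication by $N/T$ proves (7). ∎
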